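# Sharp Localization Bounds for the Query Biased Densest Subgraph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local community detection looks for a community around given query nodes. The query biased density of Wu, Jin, Li and Zhang draws the densest subgraph toward the query by weighting the nodes through a random walk with decay factor $c$. They proved that every component of the densest subgraph contains a query node if $c<1/N$, where no node has more than $N$ neighbors. We determine how far this guarantee extends. In edge-weighted graphs, it holds for $c\le 2/(N+1)$, and for every larger $c$ the densest subgraph can be arbitrarily far from a single query node. In unweighted graphs with maximum degree $\Delta$ and $k$ query nodes, the threshold is $\Theta(1/\min\{\Delta,k+\Delta^{1/3}\})$. For one query node, it is $(1+o(1))(80/\Delta)^{1/3}$. We also give a guarantee for every fixed $c<1$: in an unweighted graph with one query node, the whole densest subgraph lies within $\sqrt{2\ln\Delta/\ln(1/c)}+O_c(\ln\ln\Delta)$ hops of the query. This bound is tight up to its second term.

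## 1. INTRODUCTION

A local community should be dense and close to the query nodes. Optimizing density alone can bring in dense regions unrelated to the query, known as free riders. Wu, Jin, Li and Zhang [12] counter this effect by giving each node a weight equal to the reciprocal of its random walk proximity to the query. They then maximize the ratio of total edge weight to total node weight.

Their main structural result [12, Theorems 5 and 6] says that each component of the resulting densest subgraph contains a query node, provided that the decay factor satisfies $c<1/N_{\max}$. Here $N_{\max}$ is the largest number of neighbors of a node. A single node with $10^4$ neighbors therefore restricts the guarantee to $c<10^{-4}$, whereas the experiments in [12] use $c=0.9$.

Some restriction is necessary. For example, join a query node to ten nodes, and match these ten nodes to the nodes of a 10-clique. For $c=0.9$, the star around the query has query biased density about $0.093$, the whole graph about $0.196$, and the clique about $0.200$. The clique is the unique densest subgraph (Section 3.3), and it is not even adjacent to the query.

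In this paper, we ask how large $c$ can be before the guarantee fails, and how far the densest subgraph can move after that. Table 1 answers the first question. Each threshold comes with a matching construction.

**Table 1: Thresholds for the decay factor** ($k$ query nodes, maximum degree $\Delta\to\infty$)

| Graphs | Query nodes | Condition in [12] | Threshold |
|---|---|---|---|
| weighted | any number | $c<1/N_{\max}$ | exactly $2/(N_{\max}+1)$ |
| unweighted | any $k$ | $c<1/\Delta$ | $\Theta(1/\min\{\Delta,k+\Delta^{1/3}\})$ |
| unweighted | $k=o(\Delta^{1/3})$ | $c<1/\Delta$ | $(1+o(1))((64+16/k)/\Delta)^{1/3}$ |
| unweighted | $\Delta^{1/3}\ll k\ll\Delta$ | $c<1/\Delta$ | $(2+o(1))/k$ |
| unweighted | $k\ge\Delta^2/4$ | $c<1/\Delta$ | $(8+o(1))/\Delta$ |

The sufficient conditions are explicit. For an unweighted graph with $\Delta=10^4$ and one query node, they extend the guarantee from $c<10^{-4}$ to $c\le0.13$.

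The answer to the second question depends on the edge weights. With weights, no distance bound in terms of $c$ and $N_{\max}$ holds above the threshold. Without weights, and for fixed $c$ and one query node, the worst-case distance is $\sqrt{2\ln\Delta/\ln(1/c)}\pm O_c(\ln\ln\Delta)$. This applies in particular to $c=0.9$.

## 2. RELATED WORK

**Query biased density:** The closest earlier result is that of Wu et al. [12], and the guarantee also appears in the survey [3]. Their proof finds one boundary node whose addition improves a component that misses the query. We keep their starting observations: every component of a densest subgraph is densest, and no added node can improve it. We then account for the whole boundary at once. We know of no later improvement of the condition $c<1/N_{\max}$.

**Other local objectives:** Closest truss communities [6], density modularity [8] and time-constrained PageRank [9] address free riders by changing the objective. The anchored densest subgraph [2] penalizes nodes outside a reference set. Huang, Gleich and Veldt [7] found the threshold on its locality parameter for strongly local algorithms to exist. These results concern different objectives from the one studied here.

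**Densest subgraphs and orientations:** The duality between dense subgraphs and edge orientations is classical [5, 1]; see [10] for node weights. Lemma 1 is an instance of this duality. The node-weighted densest subgraph can be computed by parametric maximum flow [4]. The proximity measure is a variant, introduced in [12], of the one in [11].

## 3. THE QUERY BIASED DENSEST SUBGRAPH

In this section, we fix the notation and develop one tool for proving guarantees and one for building counterexamples. Table 2 collects the notation.

**Table 2: Main symbols**

| Symbols | Definitions |
|---|---|
| $Q$; $k$ | query nodes; their number |
| $w(u,v)$ | edge weight, zero for non-adjacent nodes |
| $w_S(u)$ | $\sum_{v\in S}w(u,v)$ |
| $w_{\max}$; $\Delta$ | $\max_u w_V(u)$; the same quantity in an unweighted graph |
| $c$; $\lambda$ | decay factor; $c/w_{\max}$ |
| $r(u)$; $\pi(u)$ | proximity; node weight $1/r(u)$ |
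| $r(S)$; $\pi(S)$ | sums of $r$ and $\pi$ over $S$ |
| $e(S)$ | total weight of the edges inside $S$ |
| $\rho(S)$; $\rho^*$ | $e(S)/\pi(S)$; its maximum over nonempty $S$ |

### 3.1 Definitions

An *instance* consists of a finite connected simple graph $G(V,E)$ with positive edge weights, a nonempty set $Q\subsetneq V$, and a number $0<c<1$. It is *unweighted* if all edge weights are 1. As in [12], the proximity $r$ is the solution of

$$r(u)=1\quad(u\in Q),\qquad r(u)=\lambda\sum_v w(u,v)\,r(v)\quad(u\notin Q).\tag{1}$$

The right side is a contraction in the maximum norm, so the solution is unique and is the limit of iterating (1). It is positive because $G$ is connected. A *densest subgraph* is an induced subgraph $G[S]$ with $\rho(S)=\rho^*$. Distances are counted in hops.

**DEFINITION 1.** [Localized Instance] *A connected component of a densest subgraph is* detached *if it contains no query node. An instance is* localized *if no densest subgraph has a detached component.*

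In a localized instance with one query node, every densest subgraph is connected and contains that node.

### 3.2 Charging the Edges

The first lemma divides each edge between its endpoints so that no node is overloaded.

**LEMMA 1.** *There are charges $x(u,v)\ge0$ with $x(u,v)+x(v,u)=w(u,v)$ such that the load $\sum_v x(u,v)$ of each node $u$ is at most $\rho^*\pi(u)$. If $\rho(T)=\rho^*$, then every $u\in T$ has load exactly $\rho^*\pi(u)$, and every edge leaving $T$ is charged entirely to its endpoint outside $T$.*

PROOF. Any set of edges with endpoint set $S$ has weight at most $e(S)\le\rho^*\pi(S)$. By the max-flow min-cut theorem, the edge weights can be routed to their endpoints within the capacities $\rho^*\pi(u)$. If $\rho(T)=\rho^*$, the edges inside $T$ use up the total capacity of $T$. □

We fix such charges throughout. The next lemma says that a detached component must receive much proximity from its boundary, although each boundary node can supply only a little.

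**LEMMA 2.** *Let $T$ be a detached component, and put $t=|T|$, $\delta=2e(T)/t$ and $\theta=t/\delta$. Then $\rho(T)=\rho^*$, $r(T)\ge2\theta\rho^*$, and $w_T(y)r(y)\le\rho^*$ for all $y\notin T$. Moreover,*

$$\sum_{y\notin T}w_T(y)\,r(y)>\frac{2(1-c)\,\theta\rho^*}{\lambda}.\tag{2}$$

PROOF. The density of a subgraph is a weighted average of the densities of its components, so $\rho(T)=\rho^*>0$. By the Cauchy–Schwarz inequality, $r(T)\ge t^2/\pi(T)=t^2\rho^*/e(T)=2\theta\rho^*$. Lemma 1 gives $w_T(y)\le\rho^*\pi(y)$ for $y\notin T$. Summing (1) over $T$ gives

$$\frac{r(T)}{\lambda}=\sum_{v\in T}w_T(v)r(v)+\sum_{y\notin T}w_T(y)r(y).$$

Since some edge leaves $T$, the first sum is strictly less than $w_{\max}r(T)=c\,r(T)/\lambda$. This proves (2). □

### 3.3 Layered Graphs

All our counterexamples have the following form.

**DEFINITION 2.** [Layered Graph] *A layered graph has layers $L_0=Q,L_1,\dots,L_d,L_{d+1}=T$ of sizes $n_0,\dots,n_{d+1}$. The last layer $T$ is a clique with equal edge weights and internal weighted degree $a>0$. All other edges join consecutive layers. Each node of $L_i$ has total edge weight $f_i>0$ to $L_{i+1}$ if $i\le d$, and $b_i>0$ to $L_{i-1}$ if $i\ge1$. We put $b_0=0$.*

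In the unweighted case, positive integer parameters with $a=n_{d+1}-1$ can be realized whenever

$$n_if_i=n_{i+1}b_{i+1}\quad\text{and}\quad f_i\le n_{i+1}\qquad(0\le i\le d).\tag{3}$$

To see this, give the nodes of $L_i$ successive blocks of $f_i$ neighbors in a cyclic order of $L_{i+1}$.

**LEMMA 3.** *In a layered graph, choose $h\in\{0,\dots,d\}$ and put*

$$\ell_i=\begin{cases}b_i,&i<h,\\ b_i+f_i,&i=h,\\ f_i,&i>h,\end{cases}\qquad\quad \mu_i=\frac{a}{2(1-\lambda a)}\prod_{j=i+1}^{d+1}\lambda b_j.$$

*If $\ell_i<\mu_i$ for all $0\le i\le d$, then $G[T]$ is the unique densest subgraph. Its nodes are at distance $d+1$ from $Q$.*

PROOF. Iterating (1) preserves vectors that are constant on layers, so $r$ has a constant value $r_i$ on $L_i$. Equation (1) gives $r_i\ge\lambda b_ir_{i-1}$ and $r_{d+1}=\lambda b_{d+1}r_d/(1-\lambda a)$. Hence $\rho(T)=ar_{d+1}/2\ge\mu_ir_i$ for $i\le d$.

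Split each clique edge equally. Charge the edges between $L_{i-1}$ and $L_i$ to $L_i$ if $i\le h$, and to $L_{i-1}$ otherwise. A node $u\in T$ then has load $\rho(T)\pi(u)$, and a node $u\in L_i$ with $i\le d$ has load $\ell_i<\rho(T)\pi(u)$. For nonempty $S$, therefore,

$$e(S)\le\sum_{u\in S}\operatorname{load}(u)\le\rho(T)\pi(S).$$

The first inequality is strict if $S\subsetneq T$, and the second is strict if $S\not\subseteq T$. □

The example in Section 1 has $d=h=1$, $\ell_1=2$ and $\mu_1=0.81/0.38>2$.

## 4. THE THRESHOLD IN WEIGHTED GRAPHS

In this section, we find the exact threshold when edge weights are allowed.

**THEOREM 1.** *Let $N\ge2$ be an integer.*

*1) Every instance with $N_{\max}\le N$ and $c\le2/(N+1)$ is localized.*

*2) For every $c\in(2/(N+1),1)$ and every $d\ge2$, there is a weighted instance with $N_{\max}=N$ and one query node whose unique densest subgraph is at distance $d+1$ from that node.*

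PROOF. 1) Let $T$ be a detached component. Each node of $T$ has a neighbor in $T$, so at most $(N-1)t$ outside nodes are adjacent to $T$. Lemma 2 and $\delta\le w_{\max}$ give

$$(N-1)t\rho^*>\frac{2(1-c)t\rho^*}{c}.$$

Thus $c>2/(N+1)$.

2) Start two paths of length $d-1$ at the query node. Give the end of each path $N-1$ new neighbors, which together form $L_d$. Join these two groups to new nodes $u_1$ and $u_2$, respectively, and let $T=\{u_1,u_2\}$ span an edge. Then $N_{\max}=N$.

Give the edges between $L_{i-1}$ and $L_i$ weight $\varepsilon^{2^{d+1-i}}$, and give $(u_1,u_2)$ weight $a=1-(N-1)\varepsilon$. For small $\varepsilon>0$, we have $w_{\max}=1$ and $\lambda=c$.

Apply Lemma 3 with $h=d$. As $\varepsilon\to0$,

$$\ell_d=\varepsilon+\varepsilon^2,\qquad \mu_d=\Big(\frac{c(N-1)}{2(1-c)}+o(1)\Big)\varepsilon.$$

The fraction exceeds 1 because $c>2/(N+1)$. For $1\le i<d$, we have $\ell_i=\varepsilon^{2^{d+1-i}}$ and $\mu_i=\Theta(\varepsilon^{2^{d+1-i}-1})$. Finally, $\ell_0=0$. All conditions of Lemma 3 hold for small $\varepsilon$. □

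## 5. THE THRESHOLD IN UNWEIGHTED GRAPHS

The construction above needs very small edge weights. In this section, we show that with unit weights and few query nodes, the threshold is polynomially larger. From now on, all instances are unweighted, so $\lambda=c/\Delta$.

**DEFINITION 3.** [Threshold] *Let $c^*(k,\Delta)$ be the infimum of the decay factors of the non-localized unweighted instances with at most $k$ query nodes and maximum degree at most $\Delta$. Put $c^*=1$ if there are none.*

### 5.1 Necessary Conditions for a Detached Component

We expand $r$ by walk length. Let $p_0$ be the indicator of $Q$. Put $p_{j+1}(u)=\lambda\sum_vw(u,v)p_j(v)$ for $u\notin Q$, and $p_{j+1}=0$ on $Q$. Then

$$r=\sum_{j\ge0}p_j,\qquad \sum_up_j(u)\le kc^j.\tag{4}$$

Let $A$ be the set of non-query nodes adjacent to $Q$, so $1\le|A|\le k\Delta$. Let $J$ be the largest number of query neighbors of a node in $A$. The function $p_1$ vanishes outside $A$ and is at most $\lambda J$.

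**LEMMA 4.** *We have $1/\rho^*\le2\Delta/c$ and $J/\rho^*\le k+\Delta/c$.*

PROOF. Take a node of $A$ together with its $J$ query neighbors. This set spans at least $J$ edges and has node weight at most $J+1/(\lambda J)$. Hence $1/\rho^*\le1+1/(\lambda J^2)$. Both claims follow from $1\le J\le k$. □

The next lemma is the main estimate. A boundary node at distance two from the query must carry its edges to $T$ as well as its share of the edges that bring it proximity. These two uses compete for the same capacity.

**LEMMA 5.** *If an unweighted instance is not localized, then $c>8/(\Delta+8)$, and*

$$2(1-c)\le ck(1+c)+\frac12\sqrt{c^3(\Delta+ck)H},\qquad\text{where }H=\frac{k}{4k+1}+\frac{ck}{1-c}.\tag{5}$$

PROOF. Let $T$ be a detached component, with $t,\delta,\theta$ as in Lemma 2. Since $\delta\le t-1$, we have $\theta>1$. The number $F$ of edges leaving $T$ satisfies

$$F\le t(\Delta-\delta)=\theta\delta(\Delta-\delta)\le\theta\Delta^2/4.\tag{6}$$

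The left side of (2) is at most $F\rho^*$. This gives $c\Delta>8(1-c)$, which is the first claim.

Inequality (5) is immediate if $ck\ge2(1-c)$, so assume otherwise. By (4), $2\rho^*<r(T)\le kc/(1-c)<2$, and hence $\rho^*<1$. A query node $y$ adjacent to $T$ would have $w_T(y)r(y)\ge1>\rho^*$, contrary to Lemma 2. Thus $T\cap A=\emptyset$.

Let $Z$ be the set of nodes outside $T\cup A$ that are adjacent to $T$. It contains no query node. For $y\in Z$, define

$$\alpha(y)=\sum_{v\in A}x(y,v),\qquad \tau(y)=\sum_{j\ge3}p_j(y),\qquad r'(y)=\lambda\sum_{v\in A}x(v,y)p_1(v),$$

and put $r''(y)=r(y)-r'(y)$. We bound three contributions to the left side of (2).

*The nodes of $A$.* By Lemma 2, they contribute at most $|A|\rho^*\le k\Delta\rho^*$.

*The terms $r'$.* By Lemma 1 and $p_1\le r$, we have $\sum_{y\in Z}r'(y)\le\lambda|A|\rho^*\le ck\rho^*$. Hence $\sum_{y\in Z}w_T(y)r'(y)\le ck\Delta\rho^*$.

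*The terms $r''$.* For $y\in Z$, we have $p_0(y)=p_1(y)=0$. Using $w(y,v)=x(y,v)+x(v,y)$ in the definition of $p_2(y)$ gives

$$0\le r''(y)\le\lambda^2J\alpha(y)+\tau(y).$$

The edges from $y$ to $T$ are charged to $y$, and $T\cap A=\emptyset$. So the load of $y$ is at least $\alpha(y)+w_T(y)$, and

$$r''(y)\le r(y)\le\frac{\rho^*}{\alpha(y)+w_T(y)}.$$

Put $W=\sum_{y\in Z}w_T(y)r''(y)$. The Cauchy–Schwarz inequality, the product of the last two bounds, and (4) give

$$W^2\le F\sum_{y\in Z}w_T(y)r''(y)^2\le F\rho^*\Bigg(\lambda^2J\sum_{y\in Z}\frac{\alpha(y)w_T(y)}{\alpha(y)+w_T(y)}+\frac{kc^3}{1-c}\Bigg).\tag{7}$$

For $\alpha\ge0$, $w>0$ and any real $\beta$, we have $\alpha w/(\alpha+w)\le\beta^2\alpha+(1-\beta)^2w$. Indeed, the difference is $(\beta\alpha-(1-\beta)w)^2/(\alpha+w)$. Take $\beta=1/(4k+1)$. Since $\sum_y\alpha(y)\le|A|\Delta\le k\Delta^2$, (6) shows that the last sum in (7) is at most

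$$\frac{k\Delta^2+4k^2\theta\Delta^2}{(4k+1)^2}\le\frac{\theta\Delta^2k}{4k+1}.$$

Using (6), $J\ge1$, $\theta>1$, and then Lemma 4, we obtain

$$W^2\le\tfrac14\theta^2\Delta^2c^2\rho^*JH\le\tfrac14(\theta\Delta\rho^*)^2\,c(\Delta+ck)H.$$

Inequality (2) now reads $2(1-c)\theta\rho^*/\lambda<k\Delta\rho^*(1+c)+W$. Multiplying by $\lambda/(\theta\rho^*)$ and using $\theta>1$ proves (5). □

### 5.2 Matching Constructions

**LEMMA 6.** *As $\Delta\to\infty$, the following hold.*

*1) If $k=o(\Delta^{1/3})$, then $c^*(k,\Delta)\le(1+o(1))((64+16/k)/\Delta)^{1/3}$.*

*2) If $k\le\Delta/4$, then $c^*(k,\Delta)=O(1/k)$. If $k=o(\Delta)$, then $c^*(k,\Delta)\le(2+o(1))/k$.*

*3) If $k\ge\Delta^2/4$, then $c^*(k,\Delta)\le(8+o(1))/\Delta$.*

PROOF. In each case, we give a layered graph that satisfies (3) and has maximum degree at most $\Delta$. We apply Lemma 3 with $h=d$, using $\mu_i\ge\frac a2\prod_{j>i}(cb_j/\Delta)$. The last layer always has size $m$, so $a=m-1$.

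1) Put $c_0=((64+16/k)/\Delta)^{1/3}$ and $f=\lfloor2/(kc_0^2)\rfloor$. Then $f\to\infty$ and $kf=O(\Delta^{2/3})$. Let $m$ be the largest multiple of $f$ with $2m+1\le\Delta$, so $m\sim\Delta/2$. Take $d=2$, layer sizes $k,\ 2km,\ m^2/f,\ m$, and

$$(f_0,b_1)=(2m,1),\qquad(f_1,b_2)=(2m,4kf),\qquad(f_2,b_3)=(f,m).$$

Fix $\varepsilon>0$ and let $c\ge(1+\varepsilon)c_0$. Then

$$\ell_2=(4k+1)f\sim\frac{8+2/k}{c_0^2}=\frac{c_0\Delta}{8},\qquad \mu_2\ge(1+\varepsilon-o(1))\frac{c_0\Delta}{8}.$$

Since $b_2\sim8/c_0^2$, we also have $\mu_1=\lambda b_2\mu_2\ge(1+\varepsilon)^2-o(1)>1=\ell_1$. So Lemma 3 applies for large $\Delta$.

2) Put $m=\lfloor\Delta/2\rfloor$ and $f=\lfloor\Delta/(4k)\rfloor\ge1$. Take $d=1$, layer sizes $k,\ 2km,\ m$, and $(f_0,b_1)=(2m,1)$, $(f_1,b_2)=(f,2kf)$. Then $\ell_1=1+f$ and $\mu_1\ge ckf(m-1)/\Delta$. Lemma 3 applies whenever

$$c>\Big(1+\frac1f\Big)\frac{\Delta}{(m-1)k}.$$

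This bound is $O(1/k)$, and it is $(2+o(1))/k$ if $k=o(\Delta)$.

3) Put $m=\lfloor\Delta/2\rfloor$. Take $d=0$, layer sizes $m^2,\ m$, and $(f_0,b_1)=(1,m)$. Then $\ell_0=1<\mu_0$ whenever $c>2\Delta/(m(m-1))$. □

### 5.3 The Threshold

**THEOREM 2.** *An unweighted instance with $k$ query nodes and maximum degree $\Delta$ is localized if*

$$c\le\min\Big\{\Big(\frac4\Delta\Big)^{1/3},\frac1{3k}\Big\}\qquad\text{or}\qquad c\le\frac8{\Delta+8}.\tag{8}$$

*As $\Delta\to\infty$, we have $c^*(k,\Delta)=\Theta(1/\min\{\Delta,k+\Delta^{1/3}\})$ uniformly in $k$. Moreover,*

$$c^*(k,\Delta)\sim\begin{cases}((64+16/k)/\Delta)^{1/3},&k=o(\Delta^{1/3}),\\ 2/k,&k/\Delta^{1/3}\to\infty\text{ and }k=o(\Delta),\\ 8/\Delta,&k\ge\Delta^2/4.\end{cases}$$

*In particular, $c^*(1,\Delta)\sim(80/\Delta)^{1/3}$.*

PROOF. Under the first condition in (8), we have $c\le ck\le1/3$, $H\le3/4$ and $c^3(\Delta+ck)\le4+1/81$. The right side of (5) is then less than $4/9+8/9=4/3$, while the left side is at least $4/3$. So the instance is localized by Lemma 5. That lemma also covers the second condition.

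The conditions in (8) remain true when $k$ or $\Delta$ decreases, so they give the lower bound on the order of $c^*$. For the upper bound, note that $c^*$ is nonincreasing in $k$. Lemma 6 thus gives $O(\Delta^{-1/3})$ for all $k$, $O(1/k)$ for $k\le\Delta/4$, and $O(1/\Delta)$ for $k>\Delta/4$.

Lemma 6 also gives the upper bounds in the three asymptotic formulas. For the lower bounds, fix a small $\varepsilon>0$ and note that the right side of (5) increases with $k$ and $\Delta$.

- In the first range, let $c^3\Delta\le(1-\varepsilon)(64+16/k)$. Then $ck\to0$, and the right side of (5) is at most $2\sqrt{1-\varepsilon}+o(1)$.
- In the second range, let $c\le(2-\varepsilon)/k$. Then $c^3\Delta\to0$ and $H=O(1)$, so the right side is at most $2-\varepsilon+o(1)$.

In both cases, the left side tends to 2, so (5) fails. The third range follows from (8). □

For particular parameters, (5) can be stronger than (8). If $k=1$, $\Delta=10^4$ and $c\le0.13$, its left side is at least $1.74$ and its right side is below $1.54$.

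Theorems 1 and 2 also enlarge the range in which the QDC problem of [12] is solved exactly by flow computations. That problem asks for the densest *connected* subgraph containing $Q$. In a localized instance with one query node, every unconstrained densest subgraph solves it, and one can be found by parametric maximum flow [4, 12].

## 6. DISTANCE FROM THE QUERY NODES

In this section, we fix any $c\in(0,1)$ and bound the distance from the query to the densest subgraph of an unweighted graph. Implicit constants may depend on $c$.

### 6.1 The Upper Bound

Geometric decay of $r$ alone gives a bound of order $\ln(k\Delta)$. To improve it, we follow the proximity back from the densest subgraph toward the query. After $j$ steps, the proximity has grown by a factor of about $c^{-j}$, so a node can carry only about $c^j\Delta$ edges. The product of these losses has an exponent quadratic in the number of steps.

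**THEOREM 3.** *For every $c\in(0,1)$, there is a constant $C$ with the following property. In an unweighted instance with decay factor $c$, $k$ query nodes and maximum degree $\Delta\ge3$, every node of every densest subgraph is at distance at most*

$$\sqrt{\frac{2\ln(k\Delta)}{\ln(1/c)}}+C\ln\ln(k\Delta)$$

*from $Q$.*

PROOF. Let $\Lambda=\max\{\ln(k\Delta),\Lambda_0\}$, where $\Lambda_0$ is a sufficiently large constant depending on $c$. Put $\gamma=c/(1-2/\Lambda)<1$ and $s(u)=\Delta r(u)/\rho^*$. From (1), Lemma 1, (4) and Lemma 4,

$$s(u)=\frac c\Delta\sum_vw(u,v)s(v)\quad(u\notin Q),\qquad\sum_vx(u,v)\le\frac{\Delta}{s(u)},\tag{9}$$

$$\sum_us(u)\le K:=\frac{2k\Delta^2}{c(1-c)}.$$

*Discarding edges.* Define

$$X_1(u,v)=x(v,u)\cdot\mathbf 1\big[s(v)\ge s(u)/\gamma\big],$$

$$X_2(u,v)=x(u,v)\cdot\mathbf 1\big[s(v)\ge\max\{s(u)/\gamma,\ s(u)^{3/2}\}\big].$$

Let $u\notin Q$ satisfy $s(u)\ge\Lambda^2$, and substitute $w(u,v)=x(u,v)+x(v,u)$ in the first formula of (9). The neighbors with $s(v)<s(u)/\gamma$ contribute at most $(1-2/\Lambda)s(u)$. By the load bound in (9), the terms $x(u,v)$ with $s(v)<s(u)^{3/2}$ contribute at most $s(u)^{1/2}\le s(u)/\Lambda$. Therefore

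$$\frac{s(u)}{\Lambda}\le\frac1\Delta\sum_v\big(X_1(u,v)+X_2(u,v)\big)s(v).\tag{10}$$

*Choosing a starting node.* Let $y$ belong to a densest subgraph and have distance $D$ from $Q$. By Lemma 1, its load is exactly $\Delta/s(y)$. The load is at most $\Delta$, so $s(y)\ge1$.

Put $m=\lceil2\ln\Lambda/\ln(1/c)\rceil=O(\ln\Lambda)$. We may assume $D>m$. By (9), every non-query node $u$ has a neighbor $v$ with $s(v)\ge s(u)/c$. Taking $m$ such steps from $y$ reaches a node $u_0$ with $s(u_0)\ge\Lambda^2$, at distance at least $n=D-m$ from $Q$.

*Iterating.* For a pattern $\sigma\in\{1,2\}^n$, let $\Phi^\sigma_0$ be the indicator of $u_0$, and put

$$\Phi^\sigma_j(v)=\frac1\Delta\sum_u\Phi^\sigma_{j-1}(u)X_{\sigma_j}(u,v).$$

If $\Phi^\sigma_j(v)>0$, then $s(v)\ge\gamma^{-j}\Lambda^2$, and $v\notin Q$ when $j<n$. We can thus apply (10) $n$ times to get

$$\Lambda^{-n}\le\sum_\sigma\sum_v\Phi_n^\sigma(v)s(v).\tag{11}$$

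Along a contributing walk, $\ln s$ starts above 1, never decreases, and stays at most $\ln K$. Each step of type 2 multiplies it by at least $3/2$. A contributing pattern therefore has at most $z=\log_{3/2}\ln K=O(\ln\Lambda)$ entries equal to 2.

Fix such a pattern, and let $M_j=\max_v\Phi_j^\sigma(v)$. Then $M_1\le1/\Delta$. If $\sigma_j=2$, the degree bound gives $M_j\le M_{j-1}$. If $\sigma_j=1$, every $v$ with $\Phi_j^\sigma(v)>0$ satisfies

$$\frac1\Delta\sum_uX_1(u,v)\le\frac1\Delta\sum_ux(v,u)\le\frac1{s(v)}\le\gamma^j,$$

so $M_j\le\gamma^jM_{j-1}$.

At least $\nu=\max\{n-1-z,0\}$ indices $j\ge2$ have type 1, and their sum is at least $\nu^2/2$. Thus $M_n\le\gamma^{\nu^2/2}/\Delta$, and (11) gives

$$\Lambda^{-n}\le2^n\gamma^{\nu^2/2}K/\Delta.$$

We take logarithms and use $n\le\nu+1+z$ and $\ln(K/\Delta)\le\Lambda+O(1)$:

$$\tfrac12\nu^2\ln(1/\gamma)\le\Lambda+\nu\ln(2\Lambda)+O(\ln^2\Lambda).$$

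Since $\ln(1/\gamma)=\ln(1/c)-O(1/\Lambda)$, it follows that $\nu\le\sqrt{2\Lambda/\ln(1/c)}+O(\ln\Lambda)$. Finally, $D\le m+\nu+1+z$. The case $\Lambda=\Lambda_0$ is absorbed into $C$. □

### 6.2 The Lower Bound

For one query node, the leading term of Theorem 3 is attained, even by the node of the densest subgraph that is nearest to the query.

**THEOREM 4.** *For every $c\in(0,1)$, there is a constant $C$ such that the following holds for all sufficiently large $\Delta$. Some unweighted instance with decay factor $c$, one query node and maximum degree $\Delta$ has a unique densest subgraph, all of whose nodes are at distance at least*

$$\sqrt{\frac{2\ln\Delta}{\ln(1/c)}}-C\ln\ln\Delta$$

*from the query node.*

PROOF. Let $d$ be the integer part of the displayed quantity, with $C$ chosen below. For large $\Delta$, we have $d\ge4$ and $dc^{-d}=\Delta^{o(1)}$.

For $1\le j\le d-1$, let $g_j$ be the least power of two that is at least $128dc^{-j}$, and put $P=\prod_jg_j$. Let $b$ be the largest multiple of $g_{d-1}$ not exceeding $(1-1/d)\Delta$. Every $g_j$ divides $b$, and $b\ge(1-2/d)\Delta$ for large $\Delta$. Put $t=\Delta-b+1$, so $a=t-1\ge\Delta/d$.

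Define a layered graph by $n_{d+1}=t$ and

$$n_i=g_{d+1-i}\,n_{i+1},\qquad f_i=b/g_{d+1-i},\qquad b_{i+1}=b\qquad(2\le i\le d),$$

$$n_1=t,\qquad b_2=\lceil64dc^{-d}\rceil,\qquad f_1=b_2P,\qquad n_0=b_1=1,\qquad f_0=t.$$

Then $n_2=tP$. Condition (3) holds because $b_2\le t$ and $f_i\le\Delta/(128d)\le t$ for $i\ge2$.

Next, we check the degrees. The clique nodes have degree exactly $\Delta$. The query node and the nodes of $L_2,\dots,L_d$ have degree at most $\Delta$. For $L_1$,

$$\ln f_1\le\tfrac12d^2\ln(1/c)+O(d\ln d)\le\ln\Delta-1$$

if $C$ is large enough, so $1+f_1\le\Delta$. Hence $\lambda=c/\Delta$.

We apply Lemma 3 with $h=2$. Let $2\le i\le d$ and $j=d+1-i$. Since $(1-2/d)^d\ge1/16$,

$$\mu_i\ge\frac a2(\lambda b)^j\ge\frac{\Delta c^j}{32d}\ge4f_i.$$

This proves $\ell_i<\mu_i$ for $i\ge3$. It also proves $\ell_2=b_2+f_2<\mu_2$, because $b_2=\Delta^{o(1)}$ and $\mu_2\ge\Delta^{1-o(1)}$. Finally, $\ell_0=0$ and

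$$\mu_1=\lambda b_2\mu_2\ge\frac c\Delta\cdot64dc^{-d}\cdot\frac{\Delta c^{d-1}}{32d}=2>\ell_1.$$

The clique is therefore the unique densest subgraph, and it lies at distance $d+1$. □

## 7. CONCLUSIONS

Query biased weighting is meant to keep the densest subgraph near the query nodes. We have determined the range of decay factors for which every component must contain a query node: exactly in weighted graphs, and up to constant factors in unweighted graphs, with sharp constants in three ranges of $k$. For one query node in an unweighted graph, the threshold has order $\Delta^{-1/3}$, compared with the earlier sufficient condition $c<1/\Delta$. In that setting, for every fixed decay factor, we have also determined the worst-case distance from the query up to an additive $O_c(\ln\ln\Delta)$. The sharp constants for the remaining ranges of $k$ and the second-order term of the distance remain open.
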